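\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\Disc}{\mathrm{Disc}}

\title{Worst-Case Accuracy of Bayes Estimation\\
in Mixture Models with Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\maketitle

\begin{abstract}
For a fixed true distribution, the Bayes generalization error of a singular model has the order $1/n$, and the prior changes only the coefficient.
The slower order $\ln n/n$ has therefore been attributed to the estimation of latent variables.
We show that this picture fails when the error is maximized over the true parameter.
In a general class of models, the order $1/n$ holds uniformly if and only if the prior is a doubling measure for the Hellinger distance.
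We apply this criterion to mixtures of $K$ components with a Dirichlet prior of hyperparameter $\eta$.
For one-dimensional components, including Gaussian, Poisson and binomial ones, the worst-case error has the exact order $1/n$, $\ln\ln n/n$ or $\ln n/n$ according as $\eta$ is below, at or above $1/(2K-2)$.
Below this new phase transition point, the posterior attains the minimax rates for the density and for the mixing distribution with no logarithmic factor.
For components of dimension at least two and $K\ge5$, no value of $\eta$ attains the order $1/n$, although some other prior does.
The logarithm in the known contraction rates of finite mixtures is thus, for most Dirichlet priors, a property of the posterior and not of the proofs.
\end{abstract}

\section{Introduction}

A mixture model with more components than the data require is singular: its parameter is not identifiable, and its Fisher information matrix degenerates.
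Algebraic geometry describes the Bayes estimation in such models \cite{Watanabe01,Watanabe09}.
For a fixed true distribution in the model, the generalization error behaves as $\lambda/n$, where $n$ is the number of data.
Under a smooth positive prior, $\lambda$ is at most half the number of parameters.
This inequality is a main theoretical argument for using the Bayes method in hierarchical models.

The coefficient depends on the hyperparameter $\eta$ of the Dirichlet prior for the mixing ratio.
A small $\eta$ empties the redundant components, and a large one makes them duplicate the true ones.
The switch occurs at $\eta=d_c/2$, where $d_c$ is the dimension of a component parameter \cite{RM11,YK13}.
Yamazaki \cite{Yamazaki} studied the effect of these phases on the estimation of the labels.
He proved that redundancy raises the latent-variable error to the order $\ln n/n$.
Since the generalization error keeps the order $1/n$ in both phases, he concluded that such a change of order is peculiar to latent variables.

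These statements fix the true distribution first, so that each component is either plainly necessary or exactly redundant.
At any finite $n$, there are also true distributions with components that are barely detectable.
We therefore ask whether the order $1/n$ holds for all true distributions at once, and which $\eta$ achieves this.
Table~\ref{tab:orders} shows the answer.

\begin{table}[t]
\centering
\caption{Order of the worst-case Bayes generalization error for $K$ components}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Model & Hyperparameter & Order\\
\hline
$d_c=1$, $K\ge2$ & $\eta<1/(2K-2)$ & $1/n$\\
$d_c=1$, $K\ge2$ & $\eta=1/(2K-2)$ & $\ln\ln n/n$\\
$d_c=1$, $K\ge2$ & $\eta>1/(2K-2)$ & $\ln n/n$\\
\hline
$d_c\ge2$, $5\le K\le9$ & $\eta=(d_c-1)/2$ & at least $\ln\ln n/n$\\
$d_c\ge2$, $5\le K\le9$ & $\eta\ne(d_c-1)/2$ & $\ln n/n$\\
$d_c\ge2$, $K\ge10$ & every $\eta$ & $\ln n/n$\\
\hline
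\end{tabular}
\label{tab:orders}
\end{table}

The benchmark comes from non-Bayesian estimators.
For one-dimensional components, the minimax rate for the mixing distribution is $n^{-1/(4K-2)}$ \cite{HK18,WY20}.
For Gaussian location mixtures in any fixed dimension, the minimax squared Hellinger error of the density has the order $1/n$ \cite{DWYZ}.
The contraction rates proved for posterior distributions carry additional logarithmic factors \cite{Nguyen13,OL23}.
To our knowledge, it has not been determined whether the Dirichlet posterior needs them in the worst case.
Watanabe and Amari \cite{WA03} analyzed true distributions at distance $O(n^{-1/2})$ from a singularity of a layered model, and the order there remains $1/n$.
A loss of the minimax rate is known for Bayesian model averaging \cite{Yang05}, where the prior gives positive mass to submodels.
Our priors have densities, and they include the uniform one.

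We obtain three results.
\begin{enumerate}
\item The generalization error is bounded from both sides by the growth of the prior mass of Hellinger balls, for every $n$ and every true parameter. It is uniformly $O(1/n)$ exactly when the prior is doubling.
\item For one-dimensional components, the worst-case order is determined for all $K$ and $\eta$. It changes at $\eta=1/(2K-2)$, which differs from the known transition point when $K\ge3$.
\item For multidimensional components and $K\ge5$, every symmetric Dirichlet prior misses the minimax rate.
\end{enumerate}
Several tools are borrowed.
Ratios of prior masses give upper bounds on posterior contraction in \cite{GGV00} and lower bounds in \cite{Castillo08}.
Our passage from the posterior to the predictive distribution is a finite-sample relative of the equations of states in \cite{Watanabe10}.
The use of moments as coordinates follows \cite{WY20,DWYZ}, and averages of negative powers of polynomials were estimated in \cite{RS87}.
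The main new work is the evaluation of the prior mass uniformly in the true parameter.

Section~\ref{sec:def} defines the errors and the models.
Section~\ref{sec:general} gives the general criterion, and Section~\ref{sec:mixture} states the results for mixtures.
Section~\ref{sec:disc} discusses their meaning and their limits, and Section~\ref{sec:conc} concludes.
The main proofs are collected in the appendices.

\section{The Worst-Case Error and the Mixture Model}
\label{sec:def}

This section fixes the notation.
We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both directions hold.
The constants may depend on the model and the prior, but never on $n$, the radius $\eps$ or the true parameter.

\subsection{The Bayes Estimation and its Error}

Let $p(x|w)$, $w\in W$, be a model and let $\varphi$ be a prior.
For discrete $x$, integrals over $x$ are read as sums.
The data $X^n=(x_1,\dots,x_n)$ are drawn independently from $q(x)=p(x|w^*)$.
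The marginal likelihood, the posterior and the predictive distribution are
\begin{gather*}
Z(X^n)=\int\prod_{i=1}^np(x_i|w)\varphi(dw),\qquad
p(dw|X^n)=\frac{\prod_ip(x_i|w)\varphi(dw)}{Z(X^n)},\\
p(x|X^n)=\int p(x|w)p(dw|X^n).
\end{gather*}
The generalization error and its worst case are
\[
G(n,w^*)=E\bigg[\int q(x)\ln\frac{q(x)}{p(x|X^n)}dx\bigg],\qquad
\bar G(n)=\sup_{w^*\in W}G(n,w^*).
\]

\subsection{Mixture Models and the Dirichlet Prior}

A mixture of $K\ge2$ components and its mixing distribution are
\[
p(x|w)=\sum_{k=1}^Ka_kf(x|b_k),\qquad \mu_w=\sum_{k=1}^Ka_k\delta_{b_k}.
\]
The mixing ratio $(a_1,\dots,a_K)$ ranges over the simplex.
Each $b_k$ ranges over a compact box $W_b\subset R^{d_c}$ with nonempty interior.
We assume the following for all mixtures in this paper.
\begin{description}
\item[(M1)] The prior density lies between two positive multiples of $\prod_ka_k^{\eta-1}$, where $\eta>0$.
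\item[(M2)] The component $f(x|b)$ is positive and of class $C^{2K-1}$ in $b$.
There is a statistic $T=(T_\alpha)_{1\le|\alpha|\le2K-1}$ with $\int T_\alpha(x)f(x|b)dx=b^\alpha$.
Moreover, $\int(1+|T|^2)f_+^3f_-^{-2}dx<\infty$, where $f_-=\min_bf$ and $f_+=\max_{b,|\alpha|\le2K-1}|\partial_b^\alpha f|$.
\end{description}

\begin{example}
Condition (M2) holds for the Gaussian distribution with mean $b$ and identity covariance, in any dimension.
The $T_\alpha$ are Hermite polynomials, and $f_\pm=\exp(-|x|^2/2+O(1+|x|))$.
It also holds for the Poisson distribution with $W_b\subset(0,\infty)$, and for the binomial distribution with at least $2K-1$ trials and $W_b\subset(0,1)$.
In these two cases the $T_\alpha$ are multiples of falling factorials.
\end{example}

\section{Asymptotic Analysis of the Worst-Case Error}
\label{sec:general}

This section reduces the statistical problem to a geometric property of the prior.
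It is not restricted to mixtures.

\subsection{Conditions for the Analysis}

Let $T$ be a statistic with values in a Euclidean space, and put
\begin{gather*}
m(w)=\int T(x)p(x|w)dx,\qquad \rho(w,w')=|m(w)-m(w')|,\\
V(w^*,\eps)=\varphi\{w:\rho(w,w^*)\le\eps\}.
\end{gather*}
We use two conditions.
\begin{description}
\item[(A1)] There are functions $0<p_-\le p_+$ with $\int(1+|T|^2)p_+^3p_-^{-2}dx<\infty$ such that, for all $w,w'$,
\[
p_-(x)\le p(x|w)\le p_+(x),\qquad |p(x|w)-p(x|w')|\le\rho(w,w')p_+(x).
\]
\item[(A2)] There is a constant $C$ such that $V(w^*,\eps)\gtrsim\eps^C$ for all $w^*\in W$ and $\eps\le1$.
\end{description}
Under (A1), $\rho$ is bounded and comparable to the Hellinger distance.
Every model on a finite sample space with probabilities bounded below satisfies (A1), with the vector of indicators as $T$.
For mixtures we take $T$ from (M2), so that $m(w)$ lists the moments of $\mu_w$.

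\begin{lemma}
\label{lem:smooth}
In a mixture model, every function $g$ of class $C^{2K-1}$ on $W_b$ satisfies
\[
\bigg|\int g\,d\mu_w-\int g\,d\mu_{w'}\bigg|\lesssim\|g\|_{C^{2K-1}}\,\rho(w,w').
\]
Conditions (A1) and (A2) hold.
\end{lemma}
Appendix A contains the proof.

\subsection{Relation between the Error and the Prior Mass}

Define the posterior error and the critical radius by
\begin{align*}
R(n,w^*)&=E\bigg[\int\rho(w,w^*)^2p(dw|X^n)\bigg],\\
r(t,w^*)&=\sup\big\{\eps>0:V(w^*,2\eps)\ge e^{t\eps^2}V(w^*,\eps)\big\},
\end{align*}
where the supremum of the empty set is zero.

\begin{theorem}
\label{th:general}
Assume (A1) and (A2).
There are constants $c,C>0$ such that, for all $n\ge1$ and $w^*\in W$,
\[
r(Cn,w^*)^2\ \lesssim\ G(n,w^*)+\frac1n\ \asymp\ R(n,w^*)+\frac1n\ \lesssim\ r(cn,w^*)^2+\frac1n .
\]
In particular, $\bar G(n)\lesssim\ln n/n$ for $n\ge2$.
\end{theorem}
The middle relation says that averaging cannot repair a badly placed posterior.

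We call the prior \emph{doubling} if $V(w^*,2\eps)\lesssim V(w^*,\eps)$ for all $w^*\in W$ and $\eps>0$.

\begin{corollary}
\label{cor:doubling}
Under (A1) and (A2), $\bar G(n)=O(1/n)$ if and only if the prior is doubling.
If (A1) holds, $W$ is compact and $m$ is continuous, then some prior, independent of $n$, attains $\bar G(n)=O(1/n)$.
\end{corollary}
Both statements are proved in Appendix A.

\section{Worst-Case Error in the Mixture Model}
\label{sec:mixture}

We now decide when the Dirichlet prior meets this criterion.
Orders in $n$ refer to $n\to\infty$.

\subsection{Phase Transition for One-Dimensional Components}

\begin{theorem}
\label{th:one}
Let $d_c=1$ and $\eta_c=1/(2K-2)$. Then
\[
\bar G(n)\asymp\sup_{w^*\in W}R(n,w^*)\asymp
\begin{cases}
1/n&\eta<\eta_c,\\
\ln\ln n/n&\eta=\eta_c,\\
\ln n/n&\eta>\eta_c.
\end{cases}
\]
\end{theorem}
Appendix B proves the upper bounds, and Appendix C proves the lower bounds.
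The uniform prior, $\eta=1$, lies in the slow phase for every $K$.

Wu and Yang \cite{WY20} proved that two distributions with at most $K$ atoms on a fixed interval satisfy $\mathcal W_1(\mu_w,\mu_{w'})\lesssim\rho(w,w')^{1/(2K-1)}$, where $\mathcal W_1$ is the Wasserstein distance.
Theorem~\ref{th:one} and Jensen's inequality then give the minimax rate of \cite{HK18,WY20} without a logarithm.

\begin{corollary}
If $d_c=1$ and $\eta<1/(2K-2)$, then
\[
\sup_{w^*\in W}E\bigg[\int\mathcal W_1(\mu_w,\mu_{w^*})p(dw|X^n)\bigg]\lesssim n^{-1/(4K-2)}.
\]
\end{corollary}

\subsection{Absence of a Fast Phase in Higher Dimensions}

\begin{theorem}
\label{th:multi}
Let $d_c\ge2$ and $\eta_c=\frac{d_c-1}2+\frac1{2K-2}$.
Then $\bar G(n)\asymp\ln n/n$ in each of the following cases:
\begin{enumerate}
\item $K\ge2$ and $\eta>\eta_c$;
\item $K\ge5$ and $\eta\ne(d_c-1)/2$;
\item $K\ge10$ and $\eta>0$.
\end{enumerate}
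Moreover, $\bar G(n)\gtrsim\ln\ln n/n$ if $\eta=\eta_c$, or if $K\ge5$ and $\eta=(d_c-1)/2$.
The same statements hold for $\sup_{w^*}R(n,w^*)$.
\end{theorem}
Appendix C contains the proof.
For $K\ge5$, therefore, $n\bar G(n)\to\infty$ for every $\eta$, whereas Corollary~\ref{cor:doubling} supplies a prior for which it is bounded.

\section{Discussion}
\label{sec:disc}

\subsection{Two Ways to Lose a Logarithm}

The prior fails to be doubling when two nearly indistinguishable explanations of the data receive very different masses.
The unfavorable true parameters in Appendix C have $K$ distinct components of positive weight.
Each of them is a regular point, but they approach a singularity as $n$ grows.

For large $\eta$ and $d_c=1$, take $K-1$ components in an interval of length $\eps^{1/(2K-2)}$ and one distant component of weight $\eps$.
Keeping the distant component costs a prior factor $\eps^\eta$.
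Merging it into the cluster costs $\eps^{1/(2K-2)}$, and it lowers the log-likelihood by only $O(n\eps^2)$.
When $\eta>1/(2K-2)$, the prior outweighs the data until $n\eps^2$ is of the order $\ln n$.

For small $\eta$ the preference is reversed, and the prior rewards an explanation that saves a component.
In the plane, a regular pentagon and a square on the same circle have equal moments up to degree three.
The square saves a component, but it does not reproduce the fourth moments of the pentagon, and adding a faint distant component does not correct them.
Theorem~\ref{th:one} shows that no obstruction of this kind exists on the line.

\subsection{Relation to the Latent-Variable Estimation}

For $K=2$ and $d_c=1$, our threshold is $1/2$.
This is the point above which, in the binomial example of \cite{Yamazaki}, the posterior uses the redundant component although the complete data eliminate it.
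In the worst case, that transition changes the order of the error for the observable variable as well.

For $K\ge3$, the range $1/(2K-2)<\eta<1/2$ is new.
Such a prior empties the redundant components at each fixed true distribution, and it still loses a factor $\ln n$.
The lower bound on the latent-variable error in \cite{Yamazaki} is proportional to $\eta$, and so it points toward a small hyperparameter.
For $d_c=1$, worst-case prediction points the same way and specifies the scale $1/K$.

\subsection{A Repulsive Prior and the Remaining Cases}

For $d_c=1$, repulsion between the components gives another explicit remedy.
Let $\eta\ge2$, and take the prior proportional to $\prod_ka_k^{\eta-1}\prod_{k<l}|b_k-b_l|^{2\eta}$.
By Eqs.~\ref{eq:heine} and~\ref{eq:jac} in Appendix B, the vector $m(w)$ has a density proportional to $H^{\eta-2}$ on the convex moment space, where $H$ is the $K\times K$ Hankel determinant.
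Hankel matrices are positive semidefinite, so $H((m+m^*)/2)\ge2^{-K}H(m)$.
Contracting a ball toward its center now shows that this prior is doubling, and hence $\bar G(n)=O(1/n)$.

For $d_c\ge2$, we have not determined the order when $K\le4$ and $\eta\le\eta_c$, or when $5\le K\le9$ and $\eta=(d_c-1)/2$.
We have not computed the coefficient of $\ln n/n$ in any dimension.

\section{Conclusions}
\label{sec:conc}

The pointwise law $\lambda/n$ does not describe the worst case of the Bayes estimation in singular models.
The order $1/n$ holds uniformly exactly when the prior is doubling.
For one-dimensional mixtures, the Dirichlet prior has this property exactly when $\eta<1/(2K-2)$.
For multidimensional mixtures with five or more components, it never does, and reaching the minimax rate requires a different family of priors.

\section*{Appendix A.}

This appendix proves the statements of Section~\ref{sec:general}.

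\subsection*{Proof of Lemma~\ref{lem:smooth}}

{\bf Proof:}
List the component parameters of $w$ and $w'$ as $\xi_0,\dots,\xi_{2K-1}$.
The Kergin polynomial \cite{Kergin,Micchelli}
\[
b\mapsto\sum_{l=0}^{2K-1}\int_{S_l}D^lg\bigg(\sum_{i=0}^ls_i\xi_i\bigg)[b-\xi_0,\dots,b-\xi_{l-1}]\,ds,
\]
where $S_l$ is the standard simplex of volume $1/l!$, agrees with $g$ at every $\xi_i$.
Its degree is at most $2K-1$, and its coefficients are $O(\|g\|_{C^{2K-1}})$.
Integrating it against $\mu_w-\mu_{w'}$ proves the inequality.

The choice $g=f(x|\cdot)$ gives (A1) with $p_-=f_-$ and $p_+=Cf_+$.
Condition (A2) holds because $m$ is Lipschitz and, by (M1), a Euclidean ball of radius $\eps$ centered in $W$ has prior mass at least a constant times a fixed power of $\eps$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem~\ref{th:general}}

{\bf Proof:}
We omit $w^*$ from the notation and write $\rho=\rho(w,w^*)$.
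Consider two laws of $(X^n,w)$.
Under $Q$, the data come from $q$ and $w$ comes from the posterior.
Under $\Pi$, $w$ comes from the prior and the data come from $p(x|w)$.
Then $dQ/d\Pi=q(X^n)/Z(X^n)$, where $q(X^n)=\prod_iq(x_i)$.

By (A1), $\int q^2/p(x|w)dx\le1+C_0\rho^2$ with $C_0=\int p_+^2/p_-\,dx$.
Restrict the integral defining $Z$ to $\{\rho\le\eps\}$ and use the convexity of $1/x$. This gives
\[
\int\frac{q(X^n)^2}{Z(X^n)}dX^n\le\frac{e^{C_0n\eps^2}}{V(\eps)}.
\]
By the Cauchy--Schwarz inequality, every event $B$ and every $\eps>0$ satisfy
\begin{align}
Q(B)^2\le\Pi(B)\,\frac{e^{C_0n\eps^2}}{V(\eps)}.\label{eq:key}
\end{align}

\emph{Lower bound on $R$.}
Put $C=4C_0+2$. Suppose that $n\eps^2\ge1$ and $V(2\eps)\ge e^{Cn\eps^2}V(\eps)$.
Apply Eq.~\ref{eq:key} with the radius $2\eps$ to $B=\{\rho\le\eps\}$.
We get $Q(B)\le e^{-n\eps^2}<1/2$, and so $R\ge\eps^2/2$.
Thus $r(Cn)^2\le2R+1/n$.

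\emph{Upper bound on $R$.}
The variance of $T$ is bounded on $W$.
For each $s>0$ up to the diameter of $m(W)$, split the data into blocks of length $\lceil C'/s^2\rceil$, where $C'$ is a large constant.
Let $\hat m_s$ be the coordinatewise median of the block averages of $T$.
The inequalities of Chebyshev and Hoeffding show that, for data from any $p(x|w)$,
\[
\Pr\{|\hat m_s-m(w)|>s/2\}\le C_1e^{-c_1ns^2}.
\]
If there is no complete block, this holds trivially for a large $C_1$.

On the event $B=\{s<\rho\le2s,\ |\hat m_s-m(w^*)|\le s/2\}$, the estimator misses $m(w)$ by more than $s/2$.
Hence $\Pi(B)\le C_1V(2s)e^{-c_1ns^2}$.
Fix an integer $J\ge0$ with $C_04^{-J}\le c_1/4$, and put $c=c_1/8$ and $\eps=2^{-J}s$.
If $\eps>r(cn)$, then $J+1$ applications of the definition of $r$ give $V(2s)\le e^{2cns^2}V(\eps)$.
Eq.~\ref{eq:key} now yields
\[
Q(s<\rho\le2s)\lesssim e^{-c_1ns^2/4}\qquad\text{for }s>2^Jr(cn).
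\]
Summing over dyadic values of $s$, we obtain
\[
E_Q[\rho^l]\lesssim\big(r(cn)+n^{-1/2}\big)^l,\qquad l=2,3,4.
\]
The case $l=2$ is the required bound.
Since $V\le1$, (A2) gives $r(cn)^2\lesssim\ln(n+1)/n$.
Consequently,
\begin{align}
E_Q[\rho^3]+E_Q[\rho^4]\lesssim1/n.\label{eq:high}
\end{align}

\emph{Comparison of $G$ and $R$.}
The Kullback--Leibler divergence is convex and is bounded by the $\chi^2$ divergence, so $G\le C_0R$.

For the converse, fix a coordinate $\alpha$ of $T$. Put
\[
\tau(x)=T_\alpha(x)-m_\alpha(w^*),\qquad g(w)=\int\tau(x)p(x|w)dx.
\]
Let $\langle\cdot\rangle_n$ denote the posterior average, and write $\hat p=p(\cdot|X^n)$ and $g_n=\langle g\rangle_n$.
Since $g_n=\int\tau(\hat p-q)dx$, the Cauchy--Schwarz inequality gives $g_n^2\lesssim\int(\sqrt{\hat p}-\sqrt q)^2dx$.
Therefore $E[g_n^2]\lesssim G$.

It remains to bound the posterior variance $v_n=\langle(g-g_n)^2\rangle_n$.
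Draw one more observation from $q$. Bayes' rule gives
\[
g_{n+1}-g_n=\frac{\kappa(x_{n+1})}{\hat p(x_{n+1})},\qquad
\kappa(x)=\big\langle(g-g_n)(p(x|w)-q(x))\big\rangle_n.
\]
We have $\int\tau\kappa\,dx=v_n$. By (A1),
\[
|\kappa|\le\langle\rho^2\rangle_n\,p_+,\qquad |q/\hat p-1|\le\langle\rho\rangle_n\,p_+/p_-.
\]
Using $E[g_n\tau(x_{n+1})]=0$ and Eq.~\ref{eq:high}, we find
\begin{gather*}
E[g_{n+1}\tau(x_{n+1})]=E\bigg[\int\tau\kappa\frac q{\hat p}dx\bigg]=E[v_n]+O(1/n),\\
E[(g_{n+1}-g_n)^2]\lesssim1/n.
\end{gather*}
Since $g_{n+1}$ is symmetric in the data,
\[
E[g_{n+1}\tau(x_{n+1})]=E\bigg[g_{n+1}\frac1{n+1}\sum_{i=1}^{n+1}\tau(x_i)\bigg]
\lesssim E[g_{n+1}^2]+\frac1n\lesssim G+\frac1n.
\]
Thus $E[g_n^2+v_n]\lesssim G+1/n$.
The sum of the left side over $\alpha$ is $R$.
{\bf (End of Proof)}

\subsection*{Proof of Corollary~\ref{cor:doubling}}

{\bf Proof:}
A doubling prior has $r(cn,w^*)^2\lesssim1/n$, which gives one direction.
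If the prior is not doubling, then for arbitrarily large $L$ there are $w^*$ and $\eps$ with $V(w^*,2\eps)\ge e^LV(w^*,\eps)$.
Such an $\eps$ is at most the diameter of $m(W)$.
For $n=\lfloor L/(C\eps^2)\rfloor$ we have $r(Cn,w^*)\ge\eps$, and Theorem~\ref{th:general} gives $n\bar G(n)+1\gtrsim L$.

Every compact subset of a Euclidean space is the support of a doubling probability measure \cite{VK88}.
Take one on $m(W)$ and lift it to $W$ by a Borel section of $m$.
The resulting prior is doubling, and iterating the doubling inequality gives (A2).
{\bf (End of Proof)}

\section*{Appendix B.}

This appendix evaluates the prior mass for $d_c=1$ and proves the upper bounds of Theorem~\ref{th:one}.
An affine change of $b$ alters $\rho$ by bounded factors, so we take $W_b=[0,1]$.
We fix $w^*$ and write $\mu^*=\mu_{w^*}$ and $V(\eps)=V(w^*,\eps)$.

\subsection*{Orthogonal Polynomials and Discriminants}

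Let $\mu^*$ have $K^*$ distinct atoms.
Let $P_0,\dots,P_{K^*}$ be its monic orthogonal polynomials, and put
\[
h_i=\int P_i^2d\mu^*,\qquad H_k=h_0h_1\cdots h_{k-1}.
\]
Since $P_{i+1}$ has no larger norm than $bP_i$, we have $1=h_0\ge h_1\ge\dots\ge h_{K^*}=0$.
The zeros of $P_i$ are simple and lie in $[0,1]$, so its coefficients are bounded.
For a function $g$ with bounded derivatives on $[0,1]$,
\begin{align}
\bigg|\int P_i\,g\,d\mu^*\bigg|\lesssim h_i.\label{eq:orth}
\end{align}
Indeed, the interpolant of $g$ at the zeros of $P_i$ is orthogonal to $P_i$ and differs from $g$ by $O(|P_i|)$.

Write $\Disc(P)$ for the discriminant of a polynomial of degree $k$.
It is a homogeneous polynomial of degree $2k-2$ in the coefficients.
For $P=\prod_i(b-b_i)$, it equals $\prod_{i<l}(b_i-b_l)^2$.
For a signed measure $\nu$ and a given $k$, let $H(\nu)=\det(\int b^{i+l}d\nu)_{0\le i,l<k}$. In particular, $H(\mu^*)=H_k$.

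If $\mu=\sum_{i=1}^ka_i\delta_{b_i}$ has moments $m_0,m_1,\dots$ and $P=\prod_i(b-b_i)$, the ordinary and the confluent Vandermonde determinants give
\begin{gather}
H(\mu)=\Disc(P)\prod_{i=1}^ka_i,\label{eq:heine}\\
\bigg|\frac{\partial(m_0,\dots,m_{2k-1})}{\partial(a_1,b_1,\dots,a_k,b_k)}\bigg|=\Disc(P)^2\prod_{i=1}^ka_i.\label{eq:jac}
\end{gather}
For a measure with more atoms, the Cauchy--Binet formula expresses $H$ as the sum of Eq.~\ref{eq:heine} over all subsets of $k$ atoms.

We also need the Remez inequality.
If $S$ is a polynomial of degree at most $D\ge1$ and $I$ is an interval, the set $\{t\in I:|S(t)|\le s\max_I|S|\}$ has length at most $4s^{1/D}|I|$, unless $S=0$.
Integration shows that, for $0<\gamma<1/D$ and every $t_0\in I$,
\begin{align}
\frac1{|I|}\int_I|S(t)|^{-\gamma}dt\le\frac4{1-\gamma D}|S(t_0)|^{-\gamma}.\label{eq:remez}
\end{align}
The same bound holds with $t_0=0$ for the average against any decreasing probability density on an interval $[0,s]$.
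This is because such a density is a mixture of uniform densities on intervals $[0,s']$.

\subsection*{A Uniform Formula for the Prior Mass}

For $1\le k\le K^*$, define
\begin{align*}
D_k(\eps)&=\max_{|t_0|,\dots,|t_{k-1}|\le\eps}\bigg|\Disc\bigg(P_k+\sum_{i<k}\frac{t_i}{h_i}P_i\bigg)\bigg|,\\
U_k(\eps)&=\eps^{2k-1+(K-k)\eta}\,H_k^{\eta-2}\,D_k(\eps)^{-\eta}.
\end{align*}
The function $D_k$ is the maximum modulus of a nonzero polynomial of bounded degree on a cube.
Hence $D_k(L\eps)\asymp D_k(\eps)$ and $U_k(L\eps)\asymp U_k(\eps)$ for fixed $L>0$.

Let $A$ be a large constant depending only on $K$.
For $\eps<1/A$, let $k(\eps)$ be the first index with $h_k\le A\eps$, and put $U(\eps)=U_{k(\eps)}(\eps)$.

\begin{lemma}
\label{lem:mass}
Let $\ell=1$ if $\eta<\eta_c$, and let $\ell=\ln(1/\eps)$ if $\eta=\eta_c$.
For small $\eps$, uniformly in $w^*$,
\[
U(\eps)\lesssim V(\eps)\le V(2\eps)\lesssim\ell^{2K}U(\eps).
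\]
\end{lemma}

{\bf Proof:}
In Steps 1 and 2, $k=k(\eps)$. For a signed measure $\nu$, put
\[
\Gamma(\nu)=\bigg(\frac{\int P_iP_l\,d\nu}{\sqrt{h_ih_l}}\bigg)_{0\le i,l<k}.
\]
Then $\Gamma(\mu^*)$ is the identity and $H(\nu)=H_k\det\Gamma(\nu)$.
Since $h_{k-1}>A\eps$, changing the moments of $\nu$ by at most $\eps$ changes $\Gamma(\nu)$ by $O(1/A)$.

\emph{Step 1: $V(\eps)\lesssim\ell^{2K}U(\eps)$.}
Let $\rho(w,w^*)\le\eps$. For large $A$, we have $H(\mu_w)\ge H_k/2$.
Hence some $k$ components of $w$ form a measure $\mu$ with $H(\mu)\ge2^{-K-1}H_k$.
At the cost of a constant factor, we may assume that they are the first $k$.
Put
\[
P=\prod_{i\le k}(b-b_i),\qquad
\nu=\mu^*-\sum_{j>k}a_j\delta_{b_j}=\mu+(\mu^*-\mu_w).
\]
We have $0\le\Gamma(\mu)\le\Gamma(\mu_w)$ and $\Gamma(\nu)=\Gamma(\mu)+O(1/A)$.
For large $A$, it follows that $H(\nu)\asymp H(\mu)\asymp H_k$.

The parameter $w$ obeys two constraints. Since $P$ vanishes on the atoms of $\mu$,
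\[
t_i:=\int PP_i\,d\nu=\int PP_i\,d(\mu^*-\mu_w)=O(\eps)\qquad(i<k).
\]
For $j>k$, we have $a_jP_k(b_j)^2\le\int P_k^2d\mu_w\le h_k+O(\eps)$, and so
\[
a_j\le\Lambda(b_j):=\min\{1,\,C\eps/P_k(b_j)^2\}.
\]

Fix $(a_j,b_j)_{j>k}$. This fixes $\nu$ and the total mass of $\mu$.
As coordinates for $\mu$, use its moments $m_1,\dots,m_{k-1}$ and the coefficients of $P$.
This map is $k!$ to one, and its Jacobian is $\Disc(P)$.
Next replace the coefficients of $P$ by $t=(t_0,\dots,t_{k-1})$, an affine map with determinant $H(\nu)$.
By Eq.~\ref{eq:heine}, the factor $\prod_{i\le k}a_i^{\eta-1}$ of the prior becomes a density comparable to $H_k^{\eta-2}\Disc(P)^{-\eta}$.
Each of $m_1,\dots,m_{k-1}$ is confined to an interval of length $2\eps$.

Put $\gamma=\eta$ if $\eta<\eta_c$, and $\gamma=\eta-1/\ln(1/\eps)$ if $\eta=\eta_c$.
In both cases, $(1-(2K-2)\gamma)^{-1}\lesssim\ell$.
Since $\Disc(P)\ge H(\mu)\gtrsim\eps^K$, we have $\Disc(P)^{-\eta}\lesssim\Disc(P)^{-\gamma}$.

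To express $P$ in the new coordinates, write $g_{il}=\int P_iP_l\,d\nu$. Cramer's rule gives
\[
H(\nu)P(b)=\det\begin{pmatrix}(g_{il})_{i,l<k}&(g_{ik}-t_i)_{i<k}\\(P_l(b))_{l<k}&P_k(b)\end{pmatrix}.
\]
Changing one $t_i$ or one $a_j$ perturbs this matrix linearly by a matrix of rank at most one.
So the determinant is affine in each of these variables.
It follows that
\[
S(t,a)=H_k^{-(2k-2)}\Disc\big(H(\nu)P\big)
\]
is a polynomial of degree at most $2k-2$ in each $t_i$ and each $a_j$, $j>k$.
On the region of integration, $S\asymp\Disc(P)$.
At $a=0$ we have $\nu=\mu^*$, so $\max_{|t_i|\le\eps}|S(t,0)|=D_k(\eps)$.

We have shown that
\[
V(\eps)\lesssim\eps^{k-1}H_k^{\eta-2}\int_{|t_i|\le C\eps,\ a_j\le\Lambda(b_j)}|S(t,a)|^{-\gamma}\,dt\prod_{j>k}a_j^{\eta-1}da_j\,db_j.
\]
Apply Eq.~\ref{eq:remez} to one variable at a time.
Move each $t_i$ to its value at the maximizer of $|S(\cdot,0)|$.
Move each $a_j$ to zero, which is allowed because $a_j^{\eta-1}$ is decreasing.
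The result is
\[
V(\eps)\lesssim\ell^K\eps^{2k-1}H_k^{\eta-2}D_k(\eps)^{-\gamma}\bigg(\int_0^1\Lambda(b)^\eta db\bigg)^{K-k}.
\]
Here $D_k^{-\gamma}\lesssim D_k^{-\eta}$, because $D_k\lesssim1$.
If $k<K$, then $P_k^2$ is monic of degree at most $2K-2$, so its maximum on $[0,1]$ is bounded below.
Eq.~\ref{eq:remez} then gives
\[
\int_0^1\Lambda^\eta db\lesssim\eps^\gamma\int_0^1|P_k|^{-2\gamma}db\lesssim\ell\,\eps^\eta.
\]
This completes Step 1.

\emph{Step 2: $V(C\eps)\gtrsim U(\eps)$ for some constant $C$.}
The vectors $(m_1,\dots,m_{2k-1})$ of probability measures on $[0,1]$ form a convex body.
Each interior point comes from a measure $\mu$ with exactly $k$ atoms in $(0,1)$, namely the Gauss quadrature \cite{KS66}.
By convexity, the interior points within $\eps$ of the vector of $\mu^*$ have volume $\gtrsim\eps^{2k-1}$.

For such a $\mu$, we have $H(\mu)\asymp H_k$.
Its node polynomial is $P=P_k+\sum_{i<k}t_iP_i/h_i$, where $t_i=\int PP_i\,d(\mu^*-\mu)=O(\eps)$.
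Hence $\Disc(P)\lesssim D_k(\eps)$.
By Eqs.~\ref{eq:heine} and~\ref{eq:jac}, the $k$-component Dirichlet prior has density $\asymp H(\mu)^{\eta-2}\Disc(P)^{-\eta}$ in the moment coordinates.
So these $\mu$ have mass $\gtrsim\eps^{2k-1}H_k^{\eta-2}D_k(\eps)^{-\eta}$.

Their higher moments are also close to those of $\mu^*$.
For $l\le2K-1$, divide $b^l=P_kPS_1+S_2$ with $\deg S_2<2k$.
All coefficients are bounded, and Eq.~\ref{eq:orth} gives
\[
\int b^l\,d(\mu^*-\mu)=\int P_kPS_1\,d\mu^*+\int S_2\,d(\mu^*-\mu)=O(h_k+\eps)=O(\eps).
\]
Finally, add $K-k$ arbitrary components with weights at most $\eps$, and rescale $\mu$ to keep the total mass one.
This contributes a prior factor $\asymp\eps^{(K-k)\eta}$ and changes the moments by $O(\eps)$.

\emph{Step 3: $U(L\eps)\lesssim U(\eps)$ for fixed $L\ge1$.}
Every index $k$ with $k(L\eps)\le k<k(\eps)$ has $h_k\asymp\eps$.
For such $k$,
\[
U_{k+1}(\eps)/U_k(\eps)\asymp\big(D_k(\eps)/D_{k+1}(\eps)\big)^\eta.
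\]
It therefore suffices to show that $D_{k+1}(\eps)\lesssim D_k(\eps)$.

Consider $P=P_{k+1}+\sum_{i\le k}c_iP_i$ with $|c_i|\le\eps/h_i\lesssim1$.
The discriminant has bounded degree in $c_k$.
At the cost of a constant, we may therefore bound it for $c_k\in[B,B+1]$ instead, where $B$ is a large constant.
For $b\in[-2B,-B/2]$, we then have $P(b)/b^k=b+B+O(1)$, with an error bound independent of $B$.
So $P=(b-\xi)\tilde P$ for some $\xi$ in this interval.

Apply Eq.~\ref{eq:orth} to $g=P_i/(b-\xi)$. For $i<k$,
\[
\bigg|\int\tilde PP_i\,d\mu^*\bigg|=\bigg|\int Pg\,d\mu^*\bigg|\lesssim h_{k+1}+\sum_{l\le k}|c_l|h_l\lesssim\eps.
\]
Since $\tilde P$ is monic of degree $k$, this implies $|\Disc(\tilde P)|\lesssim D_k(\eps)$.
Step 3 follows from $\Disc(P)=\tilde P(\xi)^2\Disc(\tilde P)$ and $\tilde P(\xi)=P'(\xi)=O(1)$.

The three steps give $V(\eps)\gtrsim U(\eps/C)\gtrsim U(\eps)$ and $V(2\eps)\lesssim\ell^{2K}U(2\eps)\lesssim\ell^{2K}U(\eps)$.
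{\bf (End of Proof)}

\subsection*{Proof of the Upper Bounds in Theorem~\ref{th:one}}

{\bf Proof:}
Lemma~\ref{lem:mass} controls $V(2\eps)/V(\eps)$ for small $\eps$, and (A2) bounds this ratio for the other $\eps$.
If $\eta<\eta_c$, the ratio is bounded, so $r(cn,w^*)^2\lesssim1/n$.
If $\eta=\eta_c$, its logarithm is $O(\ln\ln n)$ for $\eps\ge n^{-1/2}$, so $r(cn,w^*)^2\lesssim\ln\ln n/n$.
Theorem~\ref{th:general} gives these two cases, and it also gives the bound $\ln n/n$ for every $\eta$.
{\bf (End of Proof)}

\section*{Appendix C.}

This appendix constructs the unfavorable true parameters.
After a translation of $b$, the origin is an interior point of $W_b$.

\subsection*{Prior Mass near a Cluster}

Fix $i\in\{1,2\}$ with $i\le d_c$, and an integer $j\ge1$.
Write $b=(u,z)\in R^i\times R^{d_c-i}$.
In this appendix, the coordinates of $u$ have degree one and those of $z$ have degree $j$.
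A monomial is \emph{active} if its degree is less than $2j$.
Put
\[
\|b\|=|u|+|z|^{1/j},\qquad \sigma\cdot b=(\sigma u,\sigma^jz),\qquad \omega=i+j(d_c-i).
\]
The dilation by $\sigma$ has Jacobian $\sigma^\omega$.
Let $\beta$ be the sum of $2j-\deg$ over the nonconstant active monomials.

We call a finitely supported positive measure \emph{nondegenerate} if the map from its weights and atoms to its active moments, including the total mass, has a surjective differential.
Equivalently, no nonzero combination of active monomials vanishes with its gradient at all the atoms.

A probability measure $\mu$ with $k$ atoms is \emph{rigid} if it has the following two properties.
\begin{enumerate}
\item There is a polynomial $\psi\ge0$ of degree $2j$ such that $\int\psi\,d\mu=0$ and $\psi(b)\gtrsim\|b\|^{2j}$ for large $\|b\|$.
\item Let $\mathcal F$ be the set of positive measures with at most $k$ atoms and the same moments as $\mu$ up to degree $2j$. Every member of $\mathcal F$ has exactly $k$ atoms and is nondegenerate.
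\end{enumerate}
The set $\mathcal F$ is compact, since its members are supported on the compact set $\{\psi=0\}$.

\begin{lemma}
\label{lem:cluster}
Let $\mu$ be rigid with $k\le K$ atoms.
Let $\mu'$ be nondegenerate with $k'\le K$ atoms and the same active moments as $\mu$.
There are constants $\theta,C>0$ such that, for every small $\sigma$ and $\eps=\sigma^{2j}$, some $w^*\in W$ satisfies
\[
V(w^*,\theta\eps)\lesssim\sigma^{\beta+k\omega}\eps^{(K-k)\eta},\qquad
V(w^*,C\eps)\gtrsim\sigma^{\beta+k'\omega}I^{K-k'},
\]
where $I=\int_{W_b}\min\{1,\eps/\|b\|^{2j}\}^\eta db$.
\end{lemma}

{\bf Proof:}
Fix distinct nonzero points $\xi_1,\dots,\xi_{K-k}$ of $W_b$, and define $w^*$ by
\[
\mu_{w^*}=(1-(K-k)\eps)\,(\sigma\cdot\mu)+\eps\sum_{l=1}^{K-k}\delta_{\xi_l},
\]
where $\sigma\cdot\mu$ is the image of $\mu$ under the dilation.

\emph{The small ball.}
Take smooth functions $0\le\chi_0,\chi_1,\dots,\chi_{K-k}\le1$ with disjoint supports, equal to one near $0,\xi_1,\dots,\xi_{K-k}$, respectively.
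Let $\rho(w,w^*)\le\theta\eps$.
For small $\theta$, Lemma~\ref{lem:smooth} gives
\[
\int\chi_l\,d\mu_w\ge\eps/2\quad(l\ge1),\qquad \int(1-\chi_0)d\mu_w\lesssim\eps.
\]
So $K-k$ components of $w$ lie in the supports of $\chi_1,\dots,\chi_{K-k}$ and have weights $O(\eps)$.
The measure $\tilde\mu=\sigma^{-1}\cdot(\chi_0\mu_w)$ therefore has at most $k$ atoms.

Apply Lemma~\ref{lem:smooth} to $\chi_0$ times a monomial of degree $e\le2j$.
The corresponding moment of $\tilde\mu$ is within $O(\theta\sigma^{2j-e})$ of that of $(1-(K-k)\eps)\mu$.
In particular, $\int\psi\,d\tilde\mu=O(\theta)$.
Hence the integral of $\|b\|^{2j}$ against $\tilde\mu$ outside a fixed bounded set is $O(\theta)$.
As $\theta,\sigma\to0$, the measures $\tilde\mu$ are thus tight, their moments up to degree $2j$ pass to the limit, and every limit point belongs to $\mathcal F$.

Members of $\mathcal F$ have exactly $k$ atoms.
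Consequently, for a fixed small $\theta$ and all small $\sigma$, the weights and atoms of $\tilde\mu$ lie in a fixed compact set of nondegenerate configurations.
In particular, $\chi_0=1$ at the corresponding components of $w$, and their weights are bounded below.

Cover this compact set by finitely many charts in which the active moments are among the coordinates.
Fixing the other $K-k$ components fixes the total mass of $\tilde\mu$.
The remaining active moments lie in a box of volume $O(\sigma^\beta)$.
Undoing the dilation gives the factor $\sigma^{k\omega}$.
Integrating over the $K-k$ light components gives the factor $O(\eps^{(K-k)\eta})$.

\emph{The large ball.}
Choose $K-k'$ components $(a,b)$ subject only to
\[
a\le\theta'\min\{1,\eps/\|b\|^{2j}\},
\]
where $\theta'$ is a small constant. This gives a prior factor $\asymp I^{K-k'}$.
After dilation by $\sigma^{-1}$, these components contribute $O(\theta')$ to each active moment.

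Choose the other $k'$ components as the dilation by $\sigma$ of a configuration near $\mu'$.
Require that the total mass be one.
Require also that each nonconstant active moment of $\sigma^{-1}\cdot\mu_w$, of degree $e$, be within $\sigma^{2j-e}$ of that of $\mu$.
Since $\mu'$ is nondegenerate, the implicit function theorem shows that, for small $\theta'$, these configurations have volume $\gtrsim\sigma^\beta$.
Their prior factor is thus $\gtrsim\sigma^{\beta+k'\omega}$.

The active moments of $\mu_w$ are now within $\eps$ of those of $\sigma\cdot\mu$.
The other moments of both measures are $O(\eps)$, because every component has $a\|b\|^{2j}\lesssim\eps$.
Therefore $\rho(w,w^*)\le C\eps$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem~\ref{th:multi} and of the Lower Bounds in Theorem~\ref{th:one}}

{\bf Proof:}
Let $\Omega=V(w^*,C\eps)/V(w^*,\theta\eps)$ be the ratio in Lemma~\ref{lem:cluster}, and put
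\[
\eta_0=\frac\omega{2j}=\frac{d_c-i}2+\frac i{2j}.
\]
The set $\{\|b\|\le s\}$ has volume proportional to $s^\omega$.
Hence $I\gtrsim\eps^\eta\int_\sigma^{s_0}s^{\omega-2j\eta-1}ds$ for a constant $s_0>0$. It follows that
\[
\frac I{\eps^\eta}\gtrsim
\begin{cases}
1&\eta<\eta_0,\\
\ln(1/\eps)&\eta=\eta_0,\\
\eps^{\eta_0-\eta}&\eta>\eta_0.
\end{cases}
\]
A combination of active monomials has the form $S_0(u)+\sum_lz_lS_l(u)$, where $\deg S_0\le2j-1$ and $\deg S_l\le j-1$.
If it vanishes with its gradient at a point $(u,0)$, then $S_0$, $\nabla S_0$ and all the $S_l$ vanish at $u$.

\emph{Grids.}
Let $\mu=\mu'$ be uniform on $\{1,\dots,j\}^i\times\{0\}$, so that $k=k'=j^i$.
Take $\psi=\sum_{l\le i}\prod_{s=1}^j(u_l-s)^2+|z|^2$.
Its zero set is the grid.
The Lagrange polynomials of the grid have degree $i(j-1)\le2j$, so $\mathcal F=\{\mu\}$.

We check nondegeneracy.
A polynomial $S_l$ of degree less than $j$ that vanishes on the grid is zero.
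The polynomial $S_0$ has $j$ double zeros on each grid line, so it vanishes on that line.
For $i=1$ this gives $S_0=0$.
For $i=2$ there are $2j$ such lines, which again gives $S_0=0$.

Thus $\mu$ is rigid, and $\Omega\gtrsim(I/\eps^\eta)^{K-j^i}$.
If $K>j^i$, we obtain $\Omega\gtrsim\eps^{\eta_0-\eta}$ for $\eta>\eta_0$, and $\Omega\gtrsim\ln(1/\eps)$ for $\eta=\eta_0$.
We use three choices:
\[
\begin{array}{lll}
(i,j)=(1,K-1),\quad&K\ge2,\quad&\eta_0=\eta_c;\\
(i,j)=(2,2),&K\ge5,&\eta_0=(d_c-1)/2;\\
(i,j)=(2,3),&K\ge10,&\eta_0=(d_c-1)/2-1/6.
\end{array}
\]

\emph{The pentagon and the square.}
Let $i=j=2$ and $K\ge5$, so that $\eta_0=(d_c-1)/2$.
Identify the $u$-plane with the complex plane.
Let $\mu$ be uniform on the fifth roots of unity and let $\mu'$ be uniform on the fourth roots of unity, both with $z=0$.
Their active moments agree, because both measures integrate $u$, $u^2$ and $u^3$ to zero.

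Any measure with at least four atoms, all on the unit circle, is nondegenerate.
Indeed, the affine functions $S_l$ vanish at three noncollinear points, and the cubic $S_0$ vanishes on six distinct lines.
Take $\psi=(|u|^2-1)^2+|z|^2$.
Every member of $\mathcal F$ is supported on the circle and makes $1,u,\dots,u^4$ orthonormal, so it has five atoms.

Thus $\mu$ is rigid. With $k=5$ and $k'=4$, Lemma~\ref{lem:cluster} gives
\[
\Omega\gtrsim\frac{I^{K-4}}{\sigma^\omega\eps^{(K-5)\eta}}\gtrsim\eps^{\eta-\eta_0}.
\]
This is a negative power of $\eps$ when $\eta<(d_c-1)/2$.

\emph{From the ratio to the error.}
We now have $\ln\Omega\gtrsim\ln(1/\eps)$ in every case where the order $\ln n/n$ is claimed, and $\ln\Omega\gtrsim\ln\ln(1/\eps)$ in the critical cases.
Put $L_n=\ln n$ or $L_n=\ln\ln n$ accordingly.
Take $\eps^2=\theta_1L_n/n$, where $\theta_1$ is a small constant.

A bounded number of doublings leads from $\theta\eps$ to $C\eps$.
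Hence, for large $n$, some $\eps'\in[\theta\eps,C\eps]$ satisfies
\[
\ln\frac{V(w^*,2\eps')}{V(w^*,\eps')}\ge c_2L_n,
\]
where $c_2>0$ does not depend on $\theta_1$.
Let $C_*$ be the constant $C$ of Theorem~\ref{th:general}.
For small $\theta_1$, the right side exceeds $C_*n\eps'^2$, so $r(C_*n,w^*)\ge\theta\eps$.
That theorem shows that both $G(n,w^*)$ and $R(n,w^*)$ are $\gtrsim L_n/n$.
It also supplies the upper bound $\ln n/n$ in Theorem~\ref{th:multi}.

Finally, the lower bound $1/n$ holds for every $\eta$.
By (A1), two parameters with $\rho=c_3n^{-1/2}$ give laws of $X^n$ at total variation distance at most $1/2$ when $c_3$ is small.
Le Cam's two-point argument shows that every estimator of $m(w^*)$ has worst-case mean squared error $\gtrsim1/n$.
By Appendix A, the posterior mean has mean squared error $\lesssim G\lesssim R$.
{\bf (End of Proof)}

\end{document}
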